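# Transitivity and the Evolution of "Theory of Mind"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte, Robalino and Robson (2012) study players who infer one another's strict preferences from play in uniformly drawn perfect information games, while the set of outcomes grows. If the $n$-th outcome arrives at about date $n^\alpha$, they show that almost all pairwise preferences are revealed when $\alpha>2$. They leave open how far the use of transitivity would lower this value. We show that it falls to exactly 1, for every number of stages $I\ge2$ and of moves $A\ge 2$, with almost sure convergence. We then locate the boundary more finely, for nondecreasing waiting times between arrivals. Almost all preferences are revealed, whatever those preferences are and however uninformed players behave, if and only if the waiting time grows faster than $(\log n)^{A^{I-1}}$. If players take dominant moves, the necessary and sufficient condition is growth faster than $\log n$, regardless of $I$ and $A$.

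## 1. Introduction

A player with *theory of mind* (*ToM*) explains what others do by what they want. She can therefore use a choice seen in one game to predict play in another. Monte, Robalino and Robson (2012), henceforth MRR, turn this into an evolutionary argument. In their model new outcomes keep arriving, and each period's game is built at random from the outcomes available. A naive player has to meet every game separately, while a *ToM* player has only to see how others rank pairs of outcomes.

Suppose the $n$-th outcome arrives at about date $n^\alpha$, and the game tree has $T$ terminal nodes. The main theorem of MRR says that, for $2<\alpha<T$, the fraction of pairwise preferences revealed tends to one in probability, while the fraction of games already seen tends to zero. Their players do not use transitivity. MRR observe that using it would put the critical exponent somewhere between 1 and 2.

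We show that the exponent is 1. The range in which *ToM* has the advantage thus widens from $(2,T)$ to $(1,T)$, and convergence is almost sure.

The exponent hides a finer structure, which is the main subject of this paper. Let $m$ be the number of nodes at which the last player moves. With no restriction on what uninformed players do, learning is assured if the waiting time between arrivals grows faster than $(\log n)^m$, and this rate cannot be improved. If players take dominant moves, the sharp rate is $\log n$ in every tree of the model. So the size of the game does affect how much novelty can be absorbed, but a weak form of rationality removes the effect.

The difficulty is that the observed comparisons are not a random sample. Earlier movers decide which choice a later mover gets to make. Roughly speaking, transitive inference relies on long chains of comparisons between outcomes whose ranks differ by a fraction $1/\log n$ of the whole. Earlier movers can steer play away from such comparisons unless all $m$ nodes present one. Most of our work goes into showing that they can do no more damage than this.

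## 2. The Model

The model is that of MRR, except that *ToM* players apply transitivity.

### 2.1. The Environment

There are $I\ge2$ large populations, one for each *role*. In each period $t=1,2,\dots$ the players are matched at random to play a game of perfect information. Role $i$ moves at stage $i$, and there are $A\ge 2$ moves at each decision node. Write
$$T=A^I,\qquad m=A^{I-1}$$
for the numbers of terminal nodes and of last-stage nodes.

Outcomes are numbered in order of arrival. Those available in period $t$ form the set $Z_t=\{1,\dots,n_t\}$, where $n_t$ is deterministic, nondecreasing and unbounded. The period $t$ game assigns a uniform element of $Z_t$ to each terminal node, independently across nodes and of the past. Define the *waiting times* and their running maximum by
$$\Delta_n=|\{t:n_t=n\}|,\qquad \Lambda_n=\max_{r\le n}\Delta_r .$$

**A1:** *Each role $i$ has a strict, complete and transitive preference $\succ^i$ over outcomes, which is its private information.*

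### 2.2. Strategies and Histories

A node is *reached* if a positive mass of matches arrives there. The public history lists past games and the distribution of choices at reached nodes. No individual affects this history, so players are myopic. A player's behavior may depend on her own preferences, the history, the current game and chance.

### 2.3. Cognitive Types

A *naive* type learns only about games that have already been played. Let $L_t^N$ be the fraction of the $n_t^T$ possible games that have been played before period $t$.

Suppose that, for some $i_0$, roles $i_0,\dots,I$ consist of *theory* types. We call these the *theory roles*. Earlier roles may behave in any way. For each theory role $i$ there is a public *record* $R_t^i$ of comparisons known at the start of period $t$, initially empty.

Given the records, classify the nodes from the end of the game backward.

- A terminal node is *settled*, and its *value* is its outcome.
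- A node of a theory role $i$ is *transparent* if all its immediate successors are settled.
- Such a node is also *settled* if $R_t^i$ ranks one of the successors' values above all the other distinct ones. That outcome is then its value.

**A2:** *At a transparent node, a theory type moves to a successor whose value she likes best. Ties between equal values are broken by a fixed rule.*

Whenever a transparent stage $i$ node is reached, the chosen value is entered in the record of role $i$ above each distinct rejected value. The record is then closed under transitivity.

By A2, every recorded comparison is true. The value of a settled node is therefore its backward induction outcome. Thus A2 asks for optimal play only where all subsequent play can be deduced. It places no restriction on a player who is *uninformed*, that is, at a node that is not transparent.

Let $L_t^i$ be the fraction of pairs $(z,z')\in Z_t\times Z_t$ such that $z=z'$ or $R_t^i$ ranks $z$ and $z'$.

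Every recorded comparison is *revealed* in the sense of MRR: the history could not have occurred with that preference reversed. For the last mover, nothing else is revealed. Indeed, if $R^I_t$ does not rank two outcomes, it extends to linear orders that rank them either way, and these orders generate the same history.

## 3. Results

We begin with the arrival dates used by MRR. There are $N$ initial outcomes, and the $k$-th new one arrives at date
$$t_k=\lfloor (N+k)^\alpha\rfloor,\qquad \alpha>0. \tag{1}$$
All proofs are in the Appendix.

**Theorem 1:** *Assume A1–2 and (1), and let $i$ be a theory role.*

*A) If $\alpha<1$, then $L_t^i\to0$ and $L_t^N\to0$ surely. If $\alpha=1$, then $L^N_t\to0$ surely, and $L_t^i$ does not converge to one, even in probability.*

*B) If $1<\alpha<T$, then $L_t^i\to1$ almost surely, while $L_t^N\to0$ surely.*

*C) If $\alpha\ge T$, then $L_t^i\to1$ almost surely. Further, $L_t^N\to 1/2$ almost surely if $\alpha=T$, and $L_t^N\to1$ almost surely if $\alpha>T$.*

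In the smallest game, with $I=A=2$, the range of advantage grows from $(2,4)$ to $(1,4)$. For $1<\alpha<2$, the theory types of MRR learn a vanishing fraction of preferences. In that range the entire gain comes from supposing that opponents are consistent.

The result carries over to play. Suppose all roles are theory roles. A game is settled at its root if every record ranks every two distinct outcomes in it. Play thus follows backward induction in all but a fraction $T^2\sum_i(1-L_t^i)$ of the possible games, and this fraction vanishes almost surely when $\alpha>1$.

### 3.1. General Arrival Dates

Under (1), the waiting time is bounded at $\alpha=1$ and grows like a power of $n$ for $\alpha>1$. The true boundary lies in between. To find it, we now allow any arrival dates with at most one arrival per period, so that $\Delta_n\ge1$ for $n\ge n_1$.

**Theorem 2:** *Assume A1–2.*

*A) If $\Delta_n/(\log n)^m\to\infty$, then $L_t^i\to1$ almost surely for every theory role $i$. This holds for all preferences and all behavior by uninformed players.*

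*B) There are preferences and behavior, with every role a theory role, for which the following holds. If $\Lambda_n/(\log n)^m$ does not tend to infinity, then $L_t^I$ does not converge to one in probability. If this ratio tends to zero, then $L_t^I\to0$ almost surely.*

In the example behind part B, uninformed players ignore their own interests. A mild restriction rules this out. Call a move *dominant* if the mover strictly prefers every outcome that can follow it to every outcome that can follow any other move at that node. Recognizing such a move takes no knowledge of other players.

**A3:** *At every reached node with a dominant move, a positive mass of the players there take it.*

**Theorem 3:** *Assume A1–3, and let $i$ be a theory role.*

*A) If $\Delta_n/\log n\to\infty$, then $L_t^i\to1$ almost surely, for all preferences.*

*B) Suppose $\succ^i$ is given by independent uniform utilities on $[0,1]$, drawn independently of the games. If $\Lambda_n/\log n$ does not tend to infinity, then $L_t^i$ does not converge to one in probability. If this ratio tends to zero, then $L_t^i\to0$ almost surely. This part does not need A3.*

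If the waiting times are nondecreasing, then $\Lambda_n=\Delta_n$. The condition in part A of each theorem is then necessary and sufficient for learning to be guaranteed under that theorem's assumptions.

The two theorems show where the size of the game matters. With two moves at each node, the critical waiting time in Theorem 2 is $(\log n)^2$ for two stages, $(\log n)^4$ for three, and $(\log n)^8$ for four. Under A3 it is always $\log n$.

Better observation of play cannot lower this last rate. The proof of Theorem 3B applies even if role $i$ announces its full ranking of the outcomes in each game.

## 4. Extensions

The method also sharpens the theorem of MRR under their own convention. It gives almost sure convergence, allows general arrival dates, and shows that learning is incomplete at $\alpha=2$.

**Proposition 1:** *Assume A1–2, with at most one arrival per period, but do not close the records under transitivity. Let $i$ be a theory role. If $\Delta_n/n\to\infty$, then $L_t^i\to1$ almost surely. If $\Lambda_n/n$ does not tend to infinity, then $L_t^i$ does not converge to one in probability.*

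Like MRR, we have measured what players can deduce. A player content to guess needs less time. Call a move *dominated* if every outcome that can follow it is strictly worse for the mover than every outcome that can follow some one other move. Call a ranking of $Z_t$ *consistent* for role $i$ if no observed move of that role is dominated according to the ranking.

**Proposition 2:** *Assume A1, and suppose role $i$ never takes a dominated move. If $\Delta_n\to\infty$, then almost surely the largest fraction of pairs on which a consistent ranking disagrees with $\succ^i$ tends to zero.*

The logarithms in Theorems 2 and 3 are therefore the price of certainty. With random utilities and waiting times that diverge more slowly than $\log n$, every consistent ranking of the last mover's outcomes is nearly right, although almost no particular comparison is revealed.

## 5. Related Work in Economics and Other Literatures

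The closest work is MRR. The model, the question about transitivity, and the plan of arguing backward through the roles are theirs. So is the idea of discarding outcomes that later movers seldom choose. Robalino and Robson (2016) develop the model further and allow sophistication to be costly. Kimbrough, Robalino and Robson (2017) combine related theory with experiments. Our use of dominant moves and of randomly drawn preferences also follows this line of work. To our knowledge, it has not lowered the exponent 2 for revealed preferences in the growing environment.

The transitive closure of independent random comparisons on a fixed ordered set is the *random graph order* of Barak and Erdős (1984). The importance of the scale $n\log n$ for that model is known; see Bollobás and Brightwell (1997) and Pittel and Tungol (2001). Theorem 3 finds the same scale when the set grows and strategic play generates the comparisons.

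Selecting one of several random edges in each round gives an *Achlioptas process*, as in Bohman and Frieze (2001). Proposition 3 below controls the transitive closure under every such selection. We know of no earlier result of this kind, or of the threshold in Theorem 2.

Two devices in the proofs are standard: deriving expansion from the sparseness of small sets, and the Schur test used in (3). Proposition 2 is a routine union bound argument; compare Gao and Kumar (2025, Lemmas 18–19).

## 6. Conclusions

A naive player keeps up with new games only if the waiting time between arrivals is a high power of $n$. Attributing preferences to others lowers the critical waiting time to order $n$. Attributing transitive preferences lowers it to a power of $\log n$, and to $\log n$ itself when dominant moves are taken.

We have not determined the limiting fraction learned when the waiting time is a constant multiple of a critical logarithmic rate. Nor do the results cover games in which a role moves at several stages.

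## 7. Appendix

We prove the negative results first and then those about learning. Constants do not depend on $n$, and inequalities are asserted for sufficiently large $n$. We use the Chernoff bound that a binomial variable with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.

### 7.1. Incomplete Learning

**Lemma 1:** *i) Under (1), $L_t^N\to0$ surely if $\alpha<T$, and $L_t^i\to0$ surely if $\alpha<1$.*

*ii) Let $h\in\{1,2\}$, with at most one arrival per period. Suppose $\Lambda_n/n^{h-1}$ does not tend to infinity. Then, along a sequence of dates, the expected fraction of $h$-element subsets of $Z_t$ that have never appeared within one game is bounded away from zero.*

*Proof.* i) This is the counting argument of MRR. We have $t<(n_t+1)^\alpha$. Fewer than $t$ games and fewer than $Tt$ outcomes have been seen before period $t$.

ii) Suppose $\Lambda_n\le Cn^{h-1}$ for infinitely many $n$. Take a date at which $n_t$ equals such an $n$, and let $\varepsilon\le1/2$. An $h$-element subset of $((1-\varepsilon)n,n]$ has been available for at most $\Lambda_n(\varepsilon n+1)$ periods. In each it appeared with probability at most $(2T/n)^h$. For a small fixed $\varepsilon$, the product is at most $1/2$. These subsets are a fraction $\varepsilon^h+o(1)$ of the total. ■

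#### 7.1.1. Proof of Theorem 3B

Let $u_z$ be the utility of $z$, and fix $d\in(0,1]$. Consider chains $x=z_0,\dots,z_\ell=y$ of decreasing utility in which each two consecutive outcomes appeared together in a game played while $n_t\le n$. Let $Q_n$ count the pairs $(x,y)$ with $0<u_x-u_y\le d$ that are joined by such a chain. Every comparison with utility difference at most $d$ that is recorded while $n_t\le n$ is counted.

In a shortest chain the links come from different periods, since two links from one game would give a shortcut. The sum over periods of the probability that distinct outcomes $j$ and $k$ appear together is at most
$$\sum_{r\ge\max(j,k)}\frac{\Lambda_nT^2}{r^2}\le\varphi(j,k):=\frac{2T^2\Lambda_n}{\max(j,k)}.$$
Given $\ell+1$ distinct outcomes, the probability that their utilities decrease, with total fall at most $d$, is at most $d^\ell/\ell!$. By independence,
$$E Q_n\le\sum_{\ell\ge1}\frac{d^\ell}{\ell!}\sum_{z_0,\dots,z_\ell\le n}\ \prod_{a=1}^\ell\varphi(z_{a-1},z_a). \tag{2}$$
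Since $j^{-1}\sum_{k\le j}k^{-1/2}+\sum_{k>j}k^{-3/2}\le4j^{-1/2}$, we have
$$\sum_k\varphi(j,k)\,k^{-1/2}\le 8T^2\Lambda_n\,j^{-1/2}. \tag{3}$$
Insert the factor $(n/z_\ell)^{1/2}\ge1$ in (2) and apply (3) $\ell$ times. As $\sum_{z_0\le n}z_0^{-1/2}\le2\sqrt n$, this gives
$$EQ_n\le 2n\exp(8T^2\Lambda_nd).$$

Suppose $\Lambda_n\le C\log n$ along a subsequence, with $C\ge1$. Taking $d=1/(16T^2C)$ gives $EQ_n\le2n^{3/2}$ there. The fraction of pairs whose utilities are within $d$ tends in probability to $2d-d^2>0$. Almost all of these pairs are unranked at the dates in question, so $L_t^i$ does not converge to one in probability.

If $\Lambda_n=o(\log n)$, take $d=1$, so that again $EQ_n\le 2n^{3/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Q_n\le n^{7/4}$ for all large powers of two $n$. Choosing such an $n$ with $n_t\le n<2n_t$ gives $L_t^i\le(n_t+2Q_n)/n_t^2\to0$. ■

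#### 7.1.2. Proof of Theorem 2B

Let the last mover prefer newer outcomes, so that $x\succ^Iy$ if and only if $x>y$. The other preferences are arbitrary.

The *spread* of a last-stage node is the least value of $|z-z'|$ over the outcomes $z,z'$ at two different terminal nodes following it. The *target* is the leftmost last-stage node of greatest spread. An uninformed player moves toward the target if it can still be reached, and takes the first move otherwise. At transparent nodes players obey A2.

If play passes through a transparent node before stage $I$, the last-stage node it reaches is already settled, and nothing is added to the record of role $I$. Otherwise play reaches the target. That record is therefore contained in the transitive closure of the *target comparisons*, which put the best outcome at each period's target above the others there. These comparisons are independent across periods.

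Let $x>y$ and $g=x-y$. For $(x,y)$ to be a target comparison, some last-stage node must carry both outcomes, and each of the other $m-1$ must have spread at most $g$. With $r$ outcomes available, this has probability at most
$$\frac{mA^2}{r^2}\left(\frac{2A^2g}{r}\right)^{m-1}=\frac{C_0\,g^{m-1}}{r^{m+1}},$$
where $C_0=mA^2(2A^2)^{m-1}$. Fix $\varepsilon,d\in(0,1]$. For $x>\varepsilon n$, the sum of these probabilities over periods with $x\le n_t\le n$ is at most $2C_0\Lambda_ng^{m-1}(\varepsilon n)^{-m}$.

Let $Q_n$ count the pairs with $\varepsilon n<y<x\le n$ and $x-y\le dn$ that are recorded while $n_t\le n$. Each is joined by a decreasing chain of target comparisons. The links come from different periods, because all target comparisons in one period have the same winner.

Put $\theta=(\log n)/(2dn)$. The gaps $g_1,\dots,g_\ell$ in the chain sum to at most $dn$, so $\sqrt n\prod_ae^{-\theta g_a}\ge1$. There are at most $n$ starting points, and hence
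$$EQ_n\le n^{3/2}\sum_{\ell\ge1}\rho^\ell,\qquad \rho=\frac{2C_0\Lambda_n}{(\varepsilon n)^m}\sum_{g\ge1}g^{m-1}e^{-\theta g}.$$
We have $g^{m-1}\le(m-1)!\,(2/\theta)^{m-1}e^{\theta g/2}$ and $\sum_{g\ge1}e^{-\theta g/2}\le2/\theta$. Therefore
$$\rho\le2C_0(m-1)!\,\Lambda_n\left(\frac{4d}{\varepsilon\log n}\right)^m,$$
and $EQ_n\le n^{3/2}$ whenever $\rho\le1/2$.

If $\Lambda_n=O((\log n)^m)$ along a subsequence, take $\varepsilon=1/2$ and a fixed $d$ small enough that $\rho\le1/2$ there. The pairs eligible to be counted by $Q_n$ are a positive fraction of all pairs, and almost all of them are unranked. So $L_t^I$ does not converge to one in probability.

If $\Lambda_n=o((\log n)^m)$, take $d=1$ and any $\varepsilon$. Use powers of two $n_t\le n<2n_t$ as before. At most $4\varepsilon n_t^2$ ordered pairs involve an outcome no greater than $\varepsilon n$. Hence $\limsup L_t^I\le4\varepsilon$ almost surely, and $\varepsilon$ is arbitrary. ■

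### 7.2. Learning

#### 7.2.1. Auxiliary Results

The first result makes no reference to games. It says that enough random comparisons determine most of an order, even if an adversary who sees all of them in advance keeps only one from each round. An *unranked* pair always consists of distinct elements.

**Proposition 3:** *Fix an integer $\mu\ge1$ and $\eta\in(0,1)$. There is a constant $C$ such that the following holds for large $n$. In each of at least $Cn(\log n)^\mu$ rounds, draw $\mu$ candidate pairs, independently and uniformly, from a linearly ordered set of $n$ elements. With probability at least $1-n^{-2}$, every selection of one candidate per round gives comparisons whose transitive closure leaves at most $\eta n^2$ ordered pairs unranked.*

The second result applies this to the game. Let $\kappa=1$ if A3 is assumed, and $\kappa=m$ otherwise.

**Proposition 4:** *Assume A1–2. For each theory role $i$ and $\delta\in(0,1)$ there is a constant $C$ such that the following holds for large $n$. Consider a run of at least $Cn(\log n)^\kappa$ consecutive periods in which $n\le n_t\le2n$. Given any earlier history, with probability at least $1-Cn^{-2}$, the record of each of the roles $i,\dots,I$ at the end of the run leaves at most $\delta n^2$ ordered pairs from $\{1,\dots,n\}$ unranked.*

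#### 7.2.2. Proofs of Theorems 2A, 3A and 1

*Theorems 2A and 3A.* Fix $\delta\in(0,1)$. The periods with $n\le n_t<(1+\delta)n$ form a run of length at least $\delta n\min_{n\le r<2n}\Delta_r$. By hypothesis, this eventually exceeds any multiple of $n(\log n)^\kappa$. By the Borel–Cantelli lemma, the conclusion of Proposition 4 holds almost surely for all large $n$.

Given $t$, take $n=\lfloor n_t/(1+\delta)\rfloor$. The run for this $n$ ends before $t$, and records only grow. Hence, almost surely,
$$\liminf_t L_t^i\ge\frac{1-\delta}{(1+\delta)^2}.$$
Let $\delta$ tend to zero along a sequence. ■

*Theorem 1.* The claims of convergence to zero are Lemma 1(i). At $\alpha=1$, apply Lemma 1(ii) with $h=1$, noting that an outcome that has never appeared is ranked against nothing. For $\alpha>1$ we have $\Delta_n\sim\alpha n^{\alpha-1}$, so Theorem 2A gives $L^i_t\to1$.

It remains to treat $L_t^N$ for $\alpha\ge T$. Let $n_t=n$. A game whose largest outcome is $j$ is still unseen with a probability between
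$$\prod_{r=j}^{n}(1-r^{-T})^{\Delta_r}\quad\text{and}\quad\prod_{r=j}^{n-1}(1-r^{-T})^{\Delta_r}.$$
As $j/n\to x\in(0,1)$, both products tend to $x^T$ if $\alpha=T$, and to zero if $\alpha>T$. For a uniform game, $j/n$ has limiting distribution function $x^T$. The expected unseen fraction therefore tends to $\int_0^1x^T\,Tx^{T-1}dx=1/2$ in the first case, and to zero in the second.

The events that two different games are unseen have nonpositive covariance, because $1-p-p'\le(1-p)(1-p')$. So $L_t^N$ has variance at most $n^{-T}$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along the first and last dates at which $n_t=n$. Between these two dates $L_t^N$ is nondecreasing. ■

#### 7.2.3. Proof of Proposition 3

Set
$$K=\lceil3/\eta\rceil,\qquad s=\frac{\eta}{16K},\qquad B=\lceil24(25/s^2)^\mu\rceil,$$
$$k_1=\lceil\log_2n\rceil,\quad\lambda_1=Bk_1^\mu,\qquad k_2=\lceil2\log_2\lambda_1\rceil,\quad\lambda_2=Bk_2^\mu .$$
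Both $\lambda_1$ and $\lambda_2$ tend to infinity, and $\lambda_2\le\lambda_1$. With $C=2^\mu B$ there are at least $\lambda_1n$ rounds.

Given a selection, let $H_a$, for $a=1,2$, be the multigraph of pairs selected in the first $\lambda_an$ rounds. Direct each edge from the higher element to the lower, and count edges with multiplicity. Say that a round is *forced into* a set $F$ of pairs if all its candidates lie in $F$. Every selection takes a pair in $F$ from such a round.

In Parts 1 and 2, $(k,\lambda,H)$ stands for either $(k_1,\lambda_1,H_1)$ or $(k_2,\lambda_2,H_2)$. For a set $S$ of elements, define $S^{(0)}=S$ and
$$S^{(j+1)}=\{x\in S^{(j)}:\text{at least six edges of $H$ go from $x$ into }S^{(j)}\}.$$
Enlarging $S$ can only enlarge each $S^{(j)}$.

**Part 1:** *Except with exponentially small probability, $|S\setminus S^{(k)}|<sn$ for every selection and every $S$.*

**Proof of Part 1:** Let $q=\lfloor sn/(6k)\rfloor$. A *pattern* is a set $F$ of pairs constructed as follows. Choose $6kq$ elements and cut them, in order, into $3k$ blocks of size $2q$. Choose $k$ disjoint pairs of blocks, and choose $q$ elements from each of these $2k$ blocks. Let $F$ consist of the $kq^2$ pairs that join chosen elements of two paired blocks.

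There are at most $2^n(3k)^{2k}2^n\le8^n$ patterns. Since $q\ge sn/(7k)$, a candidate lies in a given pattern with probability at least $2kq^2/n^2\ge s^2/(25k)$. The number of the first $\lambda n$ rounds forced into it is thus binomial, with mean at least
$$Bk^\mu n\left(\frac{s^2}{25k}\right)^\mu\ge24n.$$
Except with probability $8^ne^{-3n}$, then, $H$ has more than $12n$ edges in every pattern, whatever the selection. Assume this is so.

Suppose that $|S|\ge sn$ and $S^{(k)}$ is empty. Define the *height* of $x\in S$ as the largest $j$ with $x\in S^{(j)}$. Heights take at most $k$ values. At most five edges go from $x$ to elements of $S$ whose height is at least that of $x$.

Take $6kq$ elements of $S$ and form the $3k$ blocks. List each block by increasing height, and call the height of its $q$-th member its *median*. Pairing off blocks with equal medians leaves at most $k$ blocks over, so we obtain at least $k$ pairs.

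In each of $k$ such pairs, choose the first $q$ members of the higher block and the last $q$ members of the lower block. Every edge in the resulting pattern goes from an element to one of at least the same height. So $H$ has at most $5n$ edges in this pattern, a contradiction.

Thus $S^{(k)}$ is nonempty whenever $|S|\ge sn$. For arbitrary $S$, the set $S_*=S\setminus S^{(k)}$ satisfies $S_*^{(k)}\subseteq S_*\cap S^{(k)}=\emptyset$. Hence $|S_*|<sn$.

**Part 2:** *Except with probability $O(n^{-3})$, the following holds for every selection and every $S$. From any nonempty $M\subseteq S^{(k)}$, at least $\min\{2^k|M|,\,n/\lambda^2\}$ elements of $S$, counting those of $M$, can be reached along directed paths of $H$.*

**Proof of Part 2:** The first $\lambda n$ rounds have $\mu\lambda n$ candidates. The probability that some set of $r\ge2$ elements contains at least $3r$ of them is at most
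$$\binom nr\binom{\mu\lambda n}{3r}\left(\frac rn\right)^{6r}\le\left[e\mu^3\lambda^3\left(\frac rn\right)^2\right]^r .$$
For $r\le n/\lambda^2$, the bracket is at most $e\mu^3/\lambda\le1/2$. For $r\le(\log n)^2$, it is at most $n^{-3/2}$. The sum over $2\le r\le n/\lambda^2$ is therefore $O(n^{-3})$. So we may assume that every nonempty set $X$ with $|X|\le n/\lambda^2$ contains fewer than $3|X|$ candidates.

Let $M_0=M$. For $j<k$, form $M_{j+1}$ by adding to $M_j$ all its out-neighbors in $S^{(k-j-1)}$. By induction, $M_j\subseteq S^{(k-j)}$, so $M_{j+1}$ contains at least $6|M_j|$ edges. Hence either $|M_{j+1}|>n/\lambda^2$ or $|M_{j+1}|>2|M_j|$. The claim follows after $k$ steps.

**Part 3:** *Except with exponentially small probability, every selection contains an edge from $X$ to $Y$ whenever $X$ lies entirely above $Y$ and both have at least $n/\lambda_2^2$ elements.*

**Proof of Part 3:** A candidate joins $X$ to $Y$ with probability at least $\lambda_2^{-4}$. The probability that no round is forced into $X\times Y$ is at most $\exp(-n\lambda_1\lambda_2^{-4\mu})$. This is at most $e^{-3n}$, since $\lambda_1\ge\log n$ and $\lambda_2=O((\log\log n)^\mu)$. There are at most $4^n$ choices of $(X,Y)$.

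**Completion of the proof:** With probability at least $1-n^{-2}$, the conclusions of all three parts hold, both for the given order and for its reverse. Fix any selection, and cut the order into $K$ intervals of size at most $n/K+1$.

Let $S$ be one of the intervals. Let $S'=S^{(k_2)}$, computed in $H_2$, and let $S''=(S')^{(k_1)}$, computed in $H_1$. By Part 1, $|S\setminus S''|<2sn$.

By Part 2 for $H_1$, each $x\in S''$ reaches at least $n/\lambda_1^2$ elements of $S'$, since $2^{k_1}\ge n$. By Part 2 for $H_2$, these in turn reach at least $n/\lambda_2^2$ elements of $S$, since $2^{k_2}\ge\lambda_1^2$. Reversing the order shows that all but $2sn$ elements of $S$ are also reached *from* at least $n/\lambda_2^2$ elements of $S$.

Call an element *good* if it has both properties within its own interval. At most $4sKn$ elements are not good. Let $x$ and $y$ be good, with $x$ in a higher interval than $y$. Part 3 gives an edge from an element that $x$ reaches to an element that reaches $y$. So $x$ and $y$ are ranked. The number of unranked ordered pairs is therefore at most
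$$n(n/K+1)+8sKn^2\le\eta n^2.\qquad\blacksquare$$

#### 7.2.4. Proof of Proposition 4

We use backward induction on $i$. Write $V=\{1,\dots,n\}$, and set
$$\eta=\delta/8,\qquad c_1=\eta^T/2,\qquad\delta'=c_1/(IT^2)\le\delta.$$
If $i<I$, devote an initial portion of the run to the inductive hypothesis for role $i+1$, with $\delta'$ in place of $\delta$. Condition on any history of that portion for which its conclusion holds. The records of roles $j>i$ at that point will be called the *old records*. If $i=I$, no initial portion is needed.

**Part 1: Most outcomes are often the known value of a continuation.**

For $j=1,\dots,i-1$ in turn, let $D_j$ consist of the $\lfloor\eta n/I\rfloor$ outcomes that role $j$ likes least in $V\setminus(D_1\cup\dots\cup D_{j-1})$. Let $V_0$ be what remains of $V$. Then $|V\setminus V_0|\le\eta n$.

A *continuation* is an assignment of outcomes in $V$ to the terminal nodes following one move of role $i$. Call it *clear* if every old record ranks every two distinct outcomes in it. A clear continuation is settled at all later dates, and its value is its backward induction outcome. The fraction of continuations that are not clear is at most $IT^2\delta'=c_1$.

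Let $p(z)$ be the fraction of continuations that are clear, use only outcomes in $V_0$, and have value $z$. We claim that
$$Y=\{z\in V_0:p(z)<c_1/n\}$$
has fewer than $\eta n$ elements. Otherwise, a fraction at least $\eta^T=2c_1$ of continuations use only outcomes in $Y$. A fraction at least $c_1$ do so and are clear, and their values lie in $Y$. This contradicts $\sum_{z\in Y}p(z)<c_1$.

Let $U$ consist of the $\lceil\eta n\rceil$ outcomes that role $i$ likes least in $V_0\setminus Y$. Let $W=V_0\setminus(Y\cup U)$ and $w=|W|$. Then $|V\setminus W|\le3\eta n+1$, and $w\ge n/2$.

For $x\succ^iy$ in $W$, define a set $\mathcal G(x,y)$ of stage $i$ subgames. In these, all $A$ continuations are clear and use only outcomes in $V_0$. The first has value $x$, the second has value $y$, and any others have values in $U$.

The sets $\mathcal G(x,y)$ are disjoint. Each makes up a fraction at least $c_2/n^2$ of the stage $i$ subgames over $V$, where $c_2=c_1^2(c_1\eta)^{A-2}$. If a subgame in $\mathcal G(x,y)$ is reached, then A2 implies that $x\succ^iy$ is recorded.

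**Part 2: The remaining periods supply rounds as in Proposition 3.**

For a suitable $\mu\le\kappa$, we associate a set of games $\mathcal E(e)$ with each list $e=(e_1,\dots,e_\mu)$ of pairs from $W$. Playing any game in $\mathcal E(e)$ will cause at least one listed pair to be recorded.

*Without A3,* take $\mu=A^{i-1}$, the number of stage $i$ nodes. Let $\mathcal E(e)$ consist of the games in which the $v$-th such node carries a subgame in $\mathcal G(e_v)$, for every $v$. At least one of these nodes is reached. The set $\mathcal E(e)$ is a fraction at least $(c_2/n^2)^\mu$ of the games over $V$.

*With A3,* take $\mu=1$. Require the leftmost stage $i$ node to carry a subgame in $\mathcal G(e_1)$. For each $j<i$, require every terminal node whose path first leaves the leftmost path at stage $j$ to carry an outcome in $D_j$.

At the stage $j$ node of the leftmost path, the first move then leads only to outcomes in $V\setminus(D_1\cup\dots\cup D_j)$. All other moves lead only to outcomes in $D_j$. The first move is therefore dominant, and the leftmost stage $i$ node is reached. Here $\mathcal E(e)$ is a fraction at least $(c_2/n^2)(\eta/(2I))^T$ of the games over $V$.

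In both cases the sets $\mathcal E(e)$ are disjoint. Each game over $V$ has probability at least $(2n)^{-T}$ in every period of the run, and $\binom w2\ge n^2/9$. So each $\mathcal E(e)$ has probability at least $c_3\binom w2^{-\mu}$, where $c_3>0$ depends only on $\delta$, $I$ and $A$.

When the game falls in $\mathcal E(e)$, use an independent coin to decide whether to *mark* the period with the list $e$. Choose the bias so that each list is marked with probability exactly $c_3\binom w2^{-\mu}$. Periods are then marked independently with probability $c_3$. Given which periods are marked, their lists consist of independent uniform pairs from $W$.

**Part 3: Conclusion.**

Let the remainder of the run be a sufficiently large multiple of $n(\log n)^\kappa$. By the Chernoff bound, except with exponentially small probability, it contains enough marked periods to apply Proposition 3 to $(W,\succ^i)$.

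Play records at least one listed pair from each marked period. Proposition 3 covers every selection, so it does not matter how that pair is determined. Except with a further probability $w^{-2}\le4n^{-2}$, the number of unranked ordered pairs from $V$ is at most
$$\eta n^2+2n(3\eta n+1)\le\delta n^2 .$$
The records of later roles have only grown. This completes the induction. ■

### 7.3. Proofs of the Extensions

*Proof of Proposition 1.* Replace the number of rounds in Proposition 3 by $Cn^2$. Consider the sets $F$ of at least $\eta n^2/2$ unordered pairs. The probability that some such $F$ has no round forced into it is at most $2^{n^2}\exp(-C\eta^\mu n^2)$, which is less than $n^{-2}$ for large $C$. Outside this event, every selection leaves fewer than $\eta n^2$ ordered pairs unranked, with no use of transitivity.

Sections 7.2.2 and 7.2.4 use transitivity only through Proposition 3. With $n^2$ in place of $n(\log n)^\kappa$, they give the first claim. The second is Lemma 1(ii) with $h=2$. ■

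*Proof of Proposition 2.* Fix $\delta\in(0,1)$ and an integer $K\geq 2$, and put $\gamma=K^{-3}$. Consider the run of periods with $n\le n_t<(1+\delta)n$. Its length divided by $n$ tends to infinity.

Let $X,Y\subseteq\{1,\dots,n\}$ each have at least $\gamma n$ elements, with all of $X$ preferred by role $i$ to all of $Y$. In each period of the run, with probability at least $(\gamma/2)^T$, the first move at every stage $i$ node leads only to outcomes in $X$ and the other moves lead only to outcomes in $Y$. Role $i$ is then seen to take the first move. This excludes every ranking that puts all of $Y$ above all of $X$.

There are at most $4^n$ pairs $(X,Y)$. A union bound and the Borel–Cantelli lemma show that almost surely, for all large $n$, such a period occurs for every pair.

Take any ranking that is consistent after the run. Cut $\{1,\dots,n\}$ into $K$ nearly equal intervals according to this ranking, and again according to $\succ^i$. The intersections form $K^2$ cells. Cells with fewer than $\gamma n$ elements contain at most $n/K$ outcomes in all. Two of the remaining cells that share an interval in neither ranking must be ordered the same way by both, by the preceding paragraphs.

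The two rankings therefore disagree on at most $(4/K+o(1))n^2$ ordered pairs from $\{1,\dots,n\}$. Take $n=\lfloor n_t/(1+\delta)\rfloor$, and then let $K\to\infty$ and $\delta\to0$. ■
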